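\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Cross-Gradient Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-Gradient Aggregation (\textit{CGA}) is a decentralized momentum method for
agents whose data are not identically distributed. Its non-convex convergence
theorem, due to Esfandiari et al.\ (2021), rests on several pages of estimates for
unrolled recursions. We give a one-page proof of a sharper bound. The whole run is
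measured in a single Hilbert norm, so that momentum and gossip each cost one
triangle inequality. The original step-size condition needs a correction: a factor
$1-\beta$ is missing, and we show by a two-agent example that the theorem is false
as printed. With that factor restored, and in fact on a larger range of step sizes,
we recover the original inequality with all of its constants. The linear speedup
corollary holds with its original threshold.
\end{abstract}

\section{Introduction}

In decentralized learning, agents on a graph fit a common model by alternating
local gradient steps with averaging among neighbors. When their data differ, their
gradients can conflict. The \textit{CGA} algorithm of \citet{cga} projects each
local gradient onto the directions that agree with the neighbors' data, and feeds
the result to a heavy-ball update. Their main theorem bounds the mean squared
gradient at the average model. This paper gives a simpler proof of that bound.

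\textbf{Decentralized learning}: \citet{lian} proved linear speedup for
decentralized SGD on non-convex objectives. \citet{koloskova} and \citet{takezawa}
sharpened the analysis, still without momentum. The closest predecessor of the
\textit{CGA} proof is the analysis of decentralized momentum SGD with unbiased
gradients by \citet{yu}. Both proofs use an auxiliary sequence that removes the
momentum, which goes back to \citet{ghadimi} and \citet{yang}. Our descent step
keeps that sequence and the polarization identity used in this line of work.

\textbf{Handling perturbed gradients}: The projection in \textit{CGA} acts as a
bounded perturbation of the gradient, as in biased SGD \citep{ajalloeian}.
\citet{aketi} state a theorem of the same form as that of \citet{cga} for another
cross-gradient method. \citet{xu} treat biased gradients for a momentum tracking
method, through seven lemmas and a Lyapunov function. We instead compare norms of
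entire trajectories around a feedback loop. This is the small-gain idea of control
theory, which \citet{nedic} applied to strongly convex gradient tracking with
weighted supremum norms. \citet{larsson} use unsquared root-mean-square errors to
simplify the analysis of strongly convex decentralized gradient descent.

\textbf{Contributions}: Two choices shorten the proof (Table~\ref{tab}). First, we
average over time, agents and randomness before estimating anything. No recursion
is unrolled, and no weighted Lyapunov function is needed. Second, we merge the
projection error and the consensus error into one residual. Only its average over
the agents affects descent, and only its orthogonal part feeds back into
disagreement. One Cauchy--Schwarz inequality then closes the loop.

In summary, (i) we prove a sharper bound from first principles and deduce the
inequality of \citet{cga} with its exact constants (Theorem~\ref{thm}); (ii) we show
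that their printed step-size condition has to be corrected
(Proposition~\ref{prop}); (iii) we recover their linear speedup under a weaker
requirement on the projection error (Corollary~\ref{cor}).

\begin{table}[t]
\centering
\caption{\sl The two analyses of \textit{CGA}. Here $\alpha$ is the step size and
$\epsilon$ is the projection error.}
\label{tab}
\small
\begin{tabular}{lccc}
\toprule
Analysis & Supporting results & Consensus estimate & Weight of $\epsilon^2$ as $\alpha\to0$\\
\midrule
\citet{cga} & 4 lemmas, 2 facts & unrolled double sums & $\Theta(1/\alpha)$\\
This paper & 1 lemma, 1 fact & triangle inequality & $\mathcal{O}(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Cross-Gradient Aggregation}

\subsection{Problem Formulation}

There are $N$ agents. Agent $i$ has a data distribution $\mathcal D_i$ and a loss
$f_i(x)=\E_{\zeta\sim\mathcal D_i}F_i(x;\zeta)$ on $\R^d$. The objective
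$\F=\frac1N\sum_i f_i$ is bounded below by $\F^*$. Communication is described by a
mixing matrix $\Pi=(\pi_{ij})$. We write $|\cdot|$ for the Euclidean norm.

\begin{defn}
Let $x^i_k$ be the model of agent $i$ at time $k$. Its \emph{self-gradient} is
$g^i_k=\nabla F_i(x^i_k;\zeta^i_k)$. Its \emph{cross-gradient} $g^{ij}_k$ from a
neighbor $j$ is a stochastic gradient of $f_j$ at $x^i_k$.
\end{defn}

\subsection{The CGA Algorithm}

Let $\tilde g^i_k$ be the Euclidean projection of $g^i_k$ onto the cone
$\{y: y^\top g^{ij}_k\ge0 \text{ for all neighbors } j\}$. Given a step size
$\alpha>0$ and a momentum coefficient $\beta\in[0,1)$, the update is
\begin{equation}\label{update}
v^i_{k+1}=\beta v^i_k-\alpha\tilde g^i_k,\qquad
x^i_{k+1}=\sum_{j}\pi_{ij}x^j_k+v^i_{k+1}.
\end{equation}
As in the original analysis, the agents start at a common point with $v^i_0=0$.

\section{Convergence Analysis for \textit{CGA}}

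We use the four assumptions of \citet{cga} in the form in which their proof uses
them.\footnote{Their variance assumption is printed without the square on the norm,
and their definition of smoothness displays only the quadratic upper bound. Their
proof uses second moments, independent unbiased samples and Lipschitz gradients.
Appendix~\ref{app:step} shows that the upper bound alone would not suffice.}

\begin{assumption}\label{a1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
Given the history before step $k$, the noises $\xi^i_k=g^i_k-\nabla f_i(x^i_k)$ are
independent across agents, have mean zero, and have second moment at most
$\sigma^2$. Moreover, $\frac1N\sum_i|\nabla f_i(x)-\nabla\F(x)|^2\le\delta^2$ for
all $x$.
\end{assumption}

\begin{assumption}\label{a3}
For all $i$ and $k$, $\E|\tilde g^i_k-g^i_k|^2\le\epsilon^2$.
\end{assumption}

\begin{assumption}\label{a4}
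The matrix $\Pi$ is symmetric and doubly stochastic, and its ordered eigenvalues
satisfy $\max\{|\lambda_2|,|\lambda_N|\}\le\sqrt\rho<1$.
\end{assumption}

Fix $K\ge1$. For arrays $y=(y^i_k)$ and $w=(w^i_k)$ of random vectors, define
\[
\ip{y}{w}=\frac1{KN}\sum_{k=0}^{K-1}\sum_{i=1}^N\E\big[(y^i_k)^\top w^i_k\big],
\qquad \|y\|^2=\ip yy .
\]
A sequence without an agent index is copied to every agent. Put
$\bar y_k=\frac1N\sum_i y^i_k$ and $y^\perp=y-\bar y$. These are complementary
orthogonal projections, so $\|y\|^2=\|\bar y\|^2+\|y^\perp\|^2$. By induction on
$k$, Assumptions~\ref{a1}--\ref{a3} make all the arrays below square integrable.

We split the search direction as
\begin{equation}\label{split}
\tilde g=h+\xi+r,\qquad h^i_k=\nabla f_i(\bar x_k),\qquad
r^i_k=(\tilde g^i_k-g^i_k)+\big(\nabla f_i(x^i_k)-\nabla f_i(\bar x_k)\big).
\end{equation}
The \emph{residual} $r$ may be correlated with $\xi$. The quantity to be bounded is
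\[
A_K=\frac1K\sum_{k=0}^{K-1}\E|\nabla\F(\bar x_k)|^2=\|\bar h\|^2 .
\]
Finally, let $\Delta=\F(\bar x_0)-\F^*$ and
\[
\tau=\sqrt{\sigma^2+\delta^2},\qquad
\eta=\frac{\alpha}{1-\beta},\qquad
s=\frac{L\eta}{1-\beta},\qquad
q=\frac{L\eta}{1-\sqrt\rho}.
\]

\subsection{Theoretical Results}

We first control the residual and the consensus error, and then state the main
theorem. All proofs are in the Appendix.

\begin{lem}\label{lem}
Under Assumptions~\ref{a1}--\ref{a4}, if $q<1$, then
\[
\|\bar r\|\le\frac{\epsilon+q\tau}{\sqrt{1-q^2}}
\qquad\text{and}\qquad
L\|x^\perp\|\le\frac{q(\epsilon+\tau)}{1-q}.
\]
\end{lem}

Neither bound contains a gradient norm, so the lemma is independent of the descent
argument.

\begin{thm}\label{thm}
Under Assumptions~\ref{a1}--\ref{a4}, let $s\le1/4$ and $K\ge1$.

\textup{(a)} If $q<1$, then
\begin{equation}\label{new}
A_K\le\frac{2\Delta}{\eta K}+\frac{4s\sigma^2}{N}+\frac{(\epsilon+q\tau)^2}{1-q^2}.
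\end{equation}

\textup{(b)} If $q\le4/5$ and $\alpha\le\beta L/(1-\beta)^2$, then \eqref{new}
implies the inequality of \citet[Theorem~1]{cga}:
\begin{equation}\label{old}
\begin{split}
A_K\le{}&\frac{\Delta}{C_1K}
+\Big(2C_2+C_3\frac{\alpha^2\beta}{(1-\beta)^4}+C_4
      +C_5\frac{2\alpha^2}{(1-\beta)^2(1-\rho)}\Big)\epsilon^2\\
&+\frac2N\Big(C_2+C_3\frac{\alpha^2\beta}{(1-\beta)^4}\Big)\sigma^2
+C_5\frac{6\alpha^2}{(1-\beta)^2(1-\sqrt\rho)^2}\,(\sigma^2+\delta^2),
\end{split}
\end{equation}
where $C_1=\frac{\alpha}{2(1-\beta)}-\frac{(1-\beta)\alpha^2}{2\beta L}$ and
\[
(C_2,C_3,C_4,C_5)=\frac1{C_1}\Big(
\frac{\beta L\alpha^2}{2(1-\beta)^3}+\frac{\alpha^2L}{(1-\beta)^2},\;
\frac{(1-\beta)L}{2\beta},\;
\frac{\beta L}{2(1-\beta)^3},\;
\frac{\alpha L^2}{2(1-\beta)}\Big).
\]
When $C_1=0$, the right side of \eqref{old} is read as $+\infty$.
\end{thm}

\textbf{The step-size condition.} \citet{cga} assert \eqref{old} when
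$\alpha\le\beta L/(1-\beta)^2$ and
\begin{equation}\label{printed}
\frac{6\alpha^2L^2}{(1-\beta)(1-\sqrt\rho)^2}+\frac{4L\alpha}{(1-\beta)^2}\le1,
\qquad\text{that is,}\qquad 6(1-\beta)q^2+4s\le1 .
\end{equation}
The first term comes from their Lemma~1, whose denominator $(1-\beta)^2$ turns into
$1-\beta$ when the lemma is substituted. Restoring that exponent in \eqref{printed}
gives
\begin{equation}\label{corrected}
6q^2+4s\le1 .
\end{equation}
This implies $s\le1/4$ and $q\le1/\sqrt6<4/5$. Hence Theorem~\ref{thm}(b) contains
the corrected theorem in full.

It also covers the uncorrected condition \eqref{printed} whenever
$\beta\le71/96\approx0.74$ or $1-\sqrt\rho\ge\frac5{16}(1-\beta)$, since in either
case \eqref{printed} forces $q\le4/5$. However, for every $\beta>5/6$,
\eqref{printed} allows $q>1$ on slowly mixing graphs. There no bound of this kind
can hold, whatever its constants.

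\begin{prop}\label{prop}
Fix $L,\alpha,\beta,\rho$ with $q>1$. There are constants $c_0,\Delta_0>0$ with the
following property. For every small enough $\delta>0$, some two-agent problem on
$\R^2$ satisfies Assumptions~\ref{a1}--\ref{a4} with $\sigma=\delta$,
$\epsilon=2\delta$ and $\Delta\le\Delta_0$, and yet \textit{CGA} has $A_K\ge c_0$
at $K=\lfloor2/(\eta\delta)\rfloor$.
\end{prop}

For example, take $L=1$, $\beta=0.98$, $\alpha=4\cdot10^{-5}$ and
$\sqrt\rho=0.999$. Then $s=0.1$, $q=2$ and $C_1>0$, and the left side of
\eqref{printed} equals $0.88$. As $\delta\to0$, the right side of \eqref{old} tends
to zero while $A_K\ge c_0$. So the theorem is false with the condition as printed.
For $4/5<q\le1$ we do not decide whether the particular constants in \eqref{old}
are valid; \eqref{new} applies for all $q<1$.

The convergence rate of \citet[Corollary~1]{cga} is unaffected by the correction.

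\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a4}, put $p=1-\sqrt\rho$ and
$R=p\sqrt{16p^2+24(1-\beta)^3}-4p^2$. If $\alpha=\sqrt{N/K}$ and
$K\ge144NL^2/R^2$, then
\[
A_K\le\frac{2(1-\beta)\Delta+4L\sigma^2/(1-\beta)^2}{\sqrt{NK}}
+\frac{12}5\Big(\epsilon^2+\frac{NL^2(\sigma^2+\delta^2)}{(1-\beta)^2p^2K}\Big).
\]
\end{corollary}

With $\epsilon^2=\mathcal O(1/K)$, as assumed by \citet{cga}, this is
$\mathcal O(1/\sqrt{NK}+N/K)$. The same rate already follows from
$\epsilon^2=\mathcal O(1/\sqrt{NK})$.

\section{Conclusions}

The convergence of \textit{CGA} follows from one feedback estimate and one descent
inequality, both taken in a norm on the whole run. The projection enters only
through Assumption~\ref{a3}, so the proof applies to any direction $\tilde g$ in
\eqref{update} that satisfies this assumption. The gain of the feedback loop is
$q$, and Proposition~\ref{prop} shows that the threshold $1$ in the condition $q<1$
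cannot be raised.

\appendix
\section{Appendix}

Sections~\ref{app:lem} and~\ref{app:thm} contain the entire proof of the main
theorem.

\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}

Write $y_+$ for the shifted array $(y^i_{k+1})$.

\begin{fact}\label{gain}
If $y_0=0$ and $y_+=My+w$, where $\|My\|\le\mu\|y\|$ and $0\le\mu<1$, then
$\|y\|\le\|y_+\|\le\|w\|/(1-\mu)$.
\end{fact}

Indeed, $y_0=0$ gives $\|y\|\le\|y_+\|$, and so $\|y_+\|\le\mu\|y_+\|+\|w\|$.

\begin{proof}[Proof of Lemma~\ref{lem}]
By \eqref{update}, $v^\perp_+=\beta v^\perp-\alpha\tilde g^\perp$ and
$x^\perp_+=\Pi x^\perp+v^\perp_+$. Assumption~\ref{a4} gives
$\|\Pi x^\perp\|\le\sqrt\rho\,\|x^\perp\|$. Since $h_k$ is determined by the
history, Assumption~\ref{a2} gives $\ip{h^\perp}{\xi^\perp}=0$, and hence
$\|h^\perp+\xi^\perp\|\le\tau$. Applying Fact~\ref{gain} twice,
\begin{equation}\label{loop}
L\|x^\perp\|\le\frac{L\|v^\perp_+\|}{1-\sqrt\rho}\le q\|\tilde g^\perp\|
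\le q\tau+q\|r^\perp\| .
\end{equation}
Now use, in turn, Cauchy--Schwarz in $\R^2$, Assumptions~\ref{a1} and~\ref{a3}
in \eqref{split}, and \eqref{loop}:
\[
\sqrt{1-q^2}\,\|\bar r\|+q\|r^\perp\|\;\le\;\|r\|\;\le\;\epsilon+L\|x^\perp\|
\;\le\;\epsilon+q\tau+q\|r^\perp\| .
\]
Cancelling $q\|r^\perp\|$ proves the first bound. Substituting
$\|r^\perp\|\le\epsilon+L\|x^\perp\|$ into \eqref{loop} proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{proof}[Proof of \textup{(a)}]
Let $m=\bar h+\bar r$, so that $u=m+\bar\xi$ is the agent average of $\tilde g$.
Averaging \eqref{update} gives $\bar v_+=\beta\bar v-\alpha u$ and
$\bar x_+=\bar x+\bar v_+$. Therefore $z=\bar x+\frac{\beta}{1-\beta}\bar v$
satisfies
\[
z_0=\bar x_0,\qquad z_+=z-\eta u,\qquad L\|z-\bar x\|\le\beta s\|u\|,
\]
the last because $\|\bar v\|\le\eta\|u\|$ by Fact~\ref{gain}. By
Assumption~\ref{a1},
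\[
\eta\,\nabla\F(z_k)^\top u_k\le\F(z_k)-\F(z_{k+1})+\tfrac12L\eta^2|u_k|^2 .
\]
Sum over $k<K$, take expectations and divide by $\eta K$. As $L\eta=(1-\beta)s$,
we get
\[
\ip{\bar h}{u}\le\ip{\nabla\F(z)}{u}+L\|z-\bar x\|\,\|u\|
\le\frac{\Delta}{\eta K}+\Big(\frac{L\eta}2+\beta s\Big)\|u\|^2
\le\frac{\Delta}{\eta K}+s\|u\|^2 .
\]
Assumption~\ref{a2} gives $\ip{\bar h}{\bar\xi}=0$ and
$\|\bar\xi\|^2\le\sigma^2/N$. Since $\|u\|^2\le2\|m\|^2+2\|\bar\xi\|^2$,
\[
\|\bar h\|^2+\|m\|^2-\|\bar r\|^2=2\ip{\bar h}{m}=2\ip{\bar h}{u}
\le\frac{2\Delta}{\eta K}+4s\|m\|^2+\frac{4s\sigma^2}{N}.
\]
The terms in $\|m\|^2$ can be dropped because $4s\le1$. Lemma~\ref{lem} now gives
\eqref{new}.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
We only need to compare constants. Put $\theta=\alpha(1-\beta)^2/(\beta L)$. Then
$C_1=\eta(1-\theta)/2$, so we may assume $0<\theta<1$. Substitution gives
\[
C_2+C_3\frac{\alpha^2\beta}{(1-\beta)^4}=\frac{(3-\beta)s}{1-\theta},\qquad
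C_4=\frac1{\theta(1-\theta)},\qquad
C_5\frac{6\alpha^2}{(1-\beta)^2(1-\sqrt\rho)^2}=\frac{6q^2}{1-\theta}.
\]
Thus the first two terms of \eqref{new} are at most the first and third terms of
\eqref{old}. For the remaining term, Cauchy--Schwarz gives
\[
(\epsilon+q\tau)^2\le(1-\theta)\Big(\theta+\frac16\Big)
\Big(C_4\epsilon^2+\frac{6q^2}{1-\theta}\tau^2\Big),
\]
and $(1-\theta)(\theta+\frac16)\le(\frac7{12})^2<(\frac35)^2\le1-q^2$. The unused
terms of \eqref{old} are nonnegative.
\end{proof}

\subsection{Discussion on the Step Size}\label{app:step}

The bound $\delta$ in Assumption~\ref{a2} concerns gradients at a common point. The
proof of Lemma~1 of \citet{cga} applies it to gradients at the different points
$x^i_k$, which omits the feedback in \eqref{loop}; compare \citet[Lemma~2]{yu}.
When $q>1$, this feedback can drive the agents apart. \citet{choi} give a related
two-agent instability for decentralized gradient descent, and \citet{takezawa}
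remark that the average of disconnected agents need not be stationary. In our
example, the agents pass on opposite sides of a bump while their average goes
over it.

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{The problem.} Let $p=1-\sqrt\rho$, $\pi_{12}=\pi_{21}=p/2$ and
$\pi_{11}=\pi_{22}=1-p/2$. The eigenvalues of $\Pi$ are $1$ and $\sqrt\rho$. Since
$q>1$, we can choose $\ell<L$ with $1<\eta\ell/p<3/2$, and then $c\in(0,1-\beta]$
with
\begin{equation}\label{unstable}
\eta\ell\sin a\ge pa\qquad(0\le a\le c).
\end{equation}
Let $B$ be smooth with compact support in $U=(-c,c)\times(1,2)$, with
$B(0,\frac32)\ne0$ and Hessian norm at most $(L-\ell)/2$. Let $\psi$ be smooth with
compact support in $\R$, with $|\psi'|\le1$ and $\psi(t)=t$ on $[-2,2]$. Taking the
upper sign for agent~1, define
\[
f_{1,2}(a,b)=\ell\cos a+B(a,b)-\delta\psi(b)\mp\delta\psi(a).
\]
The agents use exact gradients and start at the origin.

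For small $\delta$, these functions are uniformly bounded and satisfy
Assumptions~\ref{a1} and~\ref{a2}. At any point, their gradients differ by at most
$2\delta$. If the gradients have nonnegative inner product, the projection does
nothing. Otherwise both have norm at most $2\delta$, and the projection moves each
by at most $2\delta$, because $0$ is feasible. So Assumption~\ref{a3} holds with
$\epsilon=2\delta$.

\emph{The trajectory.} On $S=([-\frac32,\frac32]\times[0,2])\setminus U$ we have
$\nabla f_{1,2}=-(\ell\sin a\pm\delta,\;\delta)$. Their inner product is
$\ell^2\sin^2a\ge0$, so the projection is inactive on $S$. Until they leave $S$,
the agents are therefore at $(\pm a_k,b_k)$, where $a_0=w_0=0$ and
\[
w_{k+1}=\beta w_k+\alpha(\ell\sin a_k+\delta),\qquad
a_{k+1}=\sqrt\rho\,a_k+w_{k+1},\qquad
b_k=\eta\delta\sum_{j=1}^k(1-\beta^j).
\]
We check that these points lie in $S$ for all $k\le K$. First,
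$0\le b_k\le k\eta\delta\le2$. Take $\delta$ so small that
$\eta(\ell+\delta)\le3p/2$. Induction then gives $0\le w_k\le\eta(\ell+\delta)$ and
$w_k\le a_k\le3/2$. The sine is increasing on $[0,\frac32]$, so a second induction
shows that $w_k$ and $a_k$ are nondecreasing.

Suppose that $a_k<c$, and put $t_j=a_j+\frac\beta{1-\beta}w_j$. For $j<k$ we have
$a_j<c$, so \eqref{unstable} gives
\[
t_{j+1}-t_j=\eta(\ell\sin a_j+\delta)-pa_j\ge\eta\delta .
\]
Hence $b_k\le k\eta\delta\le t_k\le a_k/(1-\beta)<1$. Thus $(\pm a_k,b_k)$ is never
in $U$, as required.

\emph{The average.} For $k\le K$ we now have $\bar x_k=(0,b_k)$ and
$\nabla\F(\bar x_k)=\nabla B(0,b_k)-(0,\delta)$. Also
$|b_k-k\eta\delta|\le\eta\delta/(1-\beta)$. By convergence of Riemann sums,
\[
\lim_{\delta\to0}A_K=\frac12\int_0^2|\nabla B(0,b)|^2\,db>0. \qedhere
\]
\end{proof}

The same example shows that Assumption~\ref{a1} cannot be weakened to the quadratic
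upper bound, for any value of $q$. Choose $\ell$ with $1<\eta\ell/p<3/2$, now
allowing $\ell\ge L$. The function $\ell\cos a$ is concave on $[-\frac32,\frac32]$.
Extend it from that interval to a bounded $C^1$ function, using parabolas of second
derivative $L/2$ followed by constants. Scale $B$ to have Hessian norm at most
$L/4$. For small $\delta$, each $f_i$ then satisfies the upper bound with constant
$L$, and the rest of the argument is unchanged.

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
For $a,b>0$ we have $\sqrt{a^2+b}-a\le\min\{b/(2a),\sqrt b\}$. Hence
$R\le3(1-\beta)^3$ and $R^2\le24p^2(1-\beta)^3$. The hypothesis on $K$ says that
$L\alpha\le R/12$, so $s\le(1-\beta)/4$ and $q^2\le(1-\beta)/6$.
Theorem~\ref{thm}(a) therefore applies, and its last term is at most
$\frac{12}5(\epsilon^2+q^2\tau^2)$. Substituting $\alpha=\sqrt{N/K}$ gives the
claim.
\end{proof}

\end{document}
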